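# Selective Regularization Can Push Fine-Tuning Away from the Pretrained Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective regularization decays a layer toward its pretrained value only when the decay agrees with the descent direction. It is meant to keep fine-tuning near the pretrained model, where the neural tangent kernel (NTK) describes training. We ask how far it can move the model compared with no regularization, and give sharp answers for the linearized model. Let $D$ be the distance from the pretrained parameters at which plain gradient descent ends. For every decay strength $\lambda>0$ and every sufficiently small step size $\eta$, the selective rule can converge to an interpolant at an arbitrarily large multiple of $D$. Three parameters, two samples and an NTK of condition number below two suffice. After a large number $k$ of steps, the worst-case distance is $\Theta(D\sqrt{\lambda\eta^2\beta k})$, where $\beta$ is the largest NTK eigenvalue. In continuous time the drift is smaller but persists: the worst case is $\Theta(D\sqrt n)$ with $n$ samples, and $\Theta(D\sqrt{1+\ln\kappa})$ with condition number $\kappa$.

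## 1 Introduction

A model that stays near its initial parameters is close to its linearization, and its training resembles regression with the neural tangent kernel [2, 3]. This view has been applied to the fine-tuning of language models [4]. A direct way to encourage such proximity is to decay the parameters toward their pretrained values [5].

Rahimi Afzal et al. [1] use this decay to explain why fine-tuning is nearly linear. To keep the risk from increasing, they apply it *selectively*, when the gradient has nonnegative inner product with the displacement from the pretrained parameters. We call this test a *gate*. Their time-uniform bound on the displacement, and the linearization bounds built on it, assume for simplicity that the decay is always on. Their bound for a switched decay depends on the unknown switching history.

The gate comes from Selective Projection Decay, introduced by Tian et al. [6], who apply it layer by layer and report smaller displacements in experiments. Chen et al. [7] apply it coordinate by coordinate under the name Cautious Weight Decay. They show that the risk is a Lyapunov function of the gated gradient flow, and argue that the flow approaches stationary points that are locally Pareto-optimal in the magnitudes of their coordinates. That property does not control the norm.

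We ask a comparative question: **how much farther from the pretrained model can selective regularization go than no regularization at all?** We know of no earlier worst-case result on it. The closest quantitative work is that of Gupta et al. [8], who determine the worst-case *path length* of plain gradient flow on quadratics. Their trajectories are long but never leave the ball of radius $D$. We borrow their use of geometrically spaced eigenvalues. Our construction also exploits the failure of contraction for gradient flows in non-Euclidean norms, a phenomenon studied by Ohta and Sturm [9].

Our contributions are as follows.

- We observe that, in the linearized model, a single gate for the whole model never opens, and that layerwise gates cannot produce a closer interpolant than plain gradient descent.
- We bound the displacement after $k$ steps for every smooth convex risk. A three-parameter example attains the resulting $\sqrt k$ growth and converges to an arbitrarily distant interpolant.
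- We determine the worst-case displacement of the continuous-time rule up to absolute constants, both in the number of samples and in the condition number of the NTK.

Section 2 defines the dynamics and §3 gives the basic comparison. We treat constant step sizes in §4 and continuous time in §5, and conclude in §6. The proofs are in the appendices.

## 2 Problem Formulation

We measure parameters from the pretrained model, so $\theta_0=0$ and $\|\theta\|$ is the displacement. Let $J$ be the Jacobian of the $n$ training predictions at $\theta_0$, and let $y\ne0$ be the labels minus the pretrained predictions. The risk of the linearized model is

$$R(\theta)=\tfrac12\|J\theta-y\|^2. \tag{1}$$

We assume that the NTK matrix $K=JJ^\top$ has eigenvalues $\beta=\mu_1\ge\dots\ge\mu_n>0$, and write $\kappa=\mu_1/\mu_n$. Plain gradient descent with step size $\eta\le1/\beta$ converges to the NTK regression solution

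$$\theta^\dagger=J^\top K^{-1}y,\qquad D:=\|\theta^\dagger\|.$$

The parameters are partitioned into layers $\theta^1,\dots,\theta^L$. A layer may be a single coordinate. Put $c_l(\theta)=\langle\nabla_lR(\theta),\theta^l\rangle$. *Selective descent* with strength $\lambda>0$ is

$$\tilde\theta_{k+1}=\theta_k-\eta\nabla R(\theta_k),\qquad \theta^l_{k+1}=(1-\lambda\eta s^l_k)\,\tilde\theta^l_{k+1}. \tag{2}$$

The gate is open, $s_k^l=1$, if $c_l(\theta_k)>0$. It is closed, $s_k^l=0$, if $c_l(\theta_k)<0$. Ties may be broken either way, except that the first step, taken at zero displacement, has no decay. This is the two-step rule of [1], applied to each layer, with the gate evaluated before the step as in [6, 7].

The *selective flow* is

$$\dot\theta^l_t=-\nabla_lR(\theta_t)-\lambda s^l_t\,\theta^l_t, \tag{3}$$

with the same gates, except that any $s^l_t\in[0,1]$ is allowed at a tie. A solution is an absolutely continuous curve from $0$ that satisfies (3) almost everywhere. Solutions exist for all time, since the set-valued right-hand side is upper semicontinuous, has compact convex values and grows at most linearly [10]. They need not be unique, and our results hold for all of them.

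## 3 Selective Regularization Does Not Interpolate Closer

If all gates in (3) were held open, the flow would converge to a ridge solution. If all were held closed, it would converge to $\theta^\dagger$. Diagonalizing $J^\top J$ shows that $\|\theta_t\|\le D$ in both cases. Any excess displacement is therefore caused by the selection. We begin with two elementary facts.

**Theorem 1.** *Consider the risk (1).*

1. *If $L=1$ and $\eta\beta<1$, the gate in (2) never opens.*
2. *For any partition into layers, if (2) or (3) converges to a point $\theta_\infty$ of zero risk, then $\|\theta_\infty\|^2=D^2+\|\theta_\infty-\theta^\dagger\|^2$.*

*Proof.* See Appendix B. ∎

The excess displacement thus also measures the distance from NTK regression. The next two sections determine how large it can be.

## 4 A Constant Step Size Allows Unbounded Drift

Our upper bound needs only convexity and smoothness.

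**Theorem 2.** *Let $R$ be convex with a $\beta$-Lipschitz gradient and a minimizer of norm $D$. Suppose $\eta\beta\le1$ and $\lambda\eta\le1/2$. For every partition into layers and every $k$, selective descent satisfies*

$$\|\theta_k\|^2\le D^2\Big(1+\ln\min\Big\{1+\eta\beta k,\ \frac1{\lambda\eta}\Big\}+\lambda\eta^2\beta k\Big). \tag{4}$$

*Proof.* See Appendix C. ∎

The last term grows with the number of steps and with the regularization strength. It is attained on a small, well-conditioned problem.

**Theorem 3.** *Let $\lambda,\eta,\beta>0$ satisfy $\eta\beta\le1/2$ and $\lambda\eta\le1/20$, and let $0<\varepsilon\le1/10$. There is a problem (1) with three scalar layers, $n=2$, largest eigenvalue $\beta$, $\kappa<2$ and $D\le1$, on which selective descent converges to the interpolant*

$$\theta_\infty=(0,0,1/\varepsilon).$$

*Moreover, if $\lambda\eta^2\beta k\ge100$, the problem with $\varepsilon=(\lambda\eta^2\beta k)^{-1/2}$ satisfies*

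$$\|\theta_k\|\ge\tfrac1{50}\,D\sqrt{\lambda\eta^2\beta k}.$$

*Proof.* See Appendix D. ∎

Hence (4) is sharp up to an absolute constant once $\lambda\eta^2\beta k\ge\max\{100,\ln(1/(\lambda\eta))\}$.

To see the mechanism, write $\theta=(p,q,z)$. One sample asks for $p+q+\varepsilon z=1$, and the other asks for $p\approx q$. A decay of $p$ overshoots, which later opens the gate of $q$, and conversely. Each decay leaves the first sample underfitted, and the gradient repairs this by raising all three parameters. The gate of $z$ never opens, so $z$ ends up fitting the whole label through its weak feature.

In this example the Lipschitz constant of the model and the norm of the initial residual are both at most $\sqrt\beta$, whatever $\varepsilon$ is. The time-uniform bound that [1] proves for constant decay depends only on these quantities and $\lambda$, so it has no analogue for (2). Predictions are affected too. On a test input with feature vector $(0,0,1)$, the limit differs from NTK regression by at least $1/\varepsilon-1$.

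## 5 In Continuous Time the NTK Spectrum Limits the Drift

The flow cannot overshoot, and its displacement is bounded uniformly in time and in $\lambda$.

**Theorem 4.** *For the risk (1), every partition into layers and every $\lambda>0$, each solution of (3) converges to an interpolant and satisfies*

$$\sup_{t\ge0}\|\theta_t\|^2\le D^2\min\Big\{17n,\ 2+\tfrac14\ln\kappa\Big\}.$$

*Proof.* See Appendix E. ∎

In particular, the flow stays within $1.5D$ of the pretrained model on the problem of Theorem 3. The discrete iterates converge to a point of norm $1/\varepsilon$, and such a problem exists however small the step size is. Bounds for the flow therefore do not transfer to long runs of the algorithm.

One might expect an absolute constant in Theorem 4. In fact both of its bounds have the right order.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold for every $\lambda>0$, with scalar layers.*

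1. *For every $\kappa\ge1$, there is a problem (1) with condition number at most $\kappa$ on which every solution of (3) has $\|\theta_\infty\|^2\ge c(1+\ln\kappa)D^2$.*
2. *For every $n\ge1$, there is a problem (1) with at most $n$ samples on which every solution of (3) has $\|\theta_\infty\|^2\ge cnD^2$.*

*Proof.* See Appendix F. ∎

The construction has about $N$ stages, each slower than the one before. During a stage the flow removes the error in one direction, while the open gates create an error of the same size in the next direction. The risk falls because the next direction has less curvature, but the amount of decay per stage stays constant. One weakly coupled parameter, whose gate never opens, gains order $1/\sqrt N$ per stage and ends at order $\sqrt N$.

## 6 Conclusion and Limitations

Selective regularization does not guarantee proximity to the pretrained model, even when the model is exactly linear. Its worst-case displacement exceeds that of plain gradient descent by an unbounded factor at a constant step size. In continuous time the factor is of order $\sqrt n$ or $\sqrt{1+\ln\kappa}$.

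These are worst-case statements about deterministic gradient methods. They do not cover Adam or the adaptive decay strength of [6], and they do not contradict the experiments in [1, 6, 7]. The two parts of Theorem 5 use different problems, so we have not shown that one problem attains both orders at once. Those problems also have many layers. The worst case for two layers, and for the flow with a fixed number of layers, remains open.

## References

[1] Z. Rahimi Afzal, T. Esmaeilbeig, M. Soltanalian, and M. I. Ohannessian, "Linearization explains fine-tuning in large language models," NeurIPS, 2025. arXiv:2602.08239.

[2] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," NeurIPS, 2018.

[3] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," NeurIPS, 2019.

[4] S. Malladi, A. Wettig, D. Yu, D. Chen, and S. Arora, "A kernel-based view of language model fine-tuning," ICML, 2023.

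[5] X. Li, Y. Grandvalet, and F. Davoine, "Explicit inductive bias for transfer learning with convolutional networks," ICML, 2018.

[6] J. Tian, C. Huang, and Z. Kira, "Rethinking weight decay for robust fine-tuning of foundation models," NeurIPS, 2024. arXiv:2411.01713.

[7] L. Chen, J. Li, K. Liang, B. Su, C. Xie, N. W. Pierse, C. Liang, N. Lao, and Q. Liu, "Cautious weight decay," arXiv:2510.12402, 2025.

[8] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," JMLR, 2021. arXiv:1908.01089.

[9] S. Ohta and K.-T. Sturm, "Non-contraction of heat flow on Minkowski spaces," Arch. Ration. Mech. Anal., 2012.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[11] W. Kulpa, "The Poincaré–Miranda theorem," Amer. Math. Monthly, 1997.

[12] N. Bansal and A. Gupta, "Potential-function proofs for gradient methods," Theory of Computing, 2019.

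[13] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," Manuscripta Math., 1971.

## A Definitions and Lemmas

Put $H=J^\top J$, so that $R(\theta)=\frac12\langle\theta-\theta^\dagger,H(\theta-\theta^\dagger)\rangle$. Conversely, any positive semidefinite $H$ of rank $n$, with a nonzero $\theta^\dagger$ in its range, comes from a problem (1) with $n$ samples.

We write the flow as $\dot\theta=u-d$, where $u=-\nabla R(\theta)$ and $d^l=\lambda s^l\theta^l$. Differential inequalities hold almost everywhere. We write $x^+=\max(x,0)$, taken entrywise for vectors.

**Lemma 1.** *Along any solution of (3) for the risk (1),*

$$\dot R\le-\|u\|^2,\qquad \frac d{dt}\|\theta^l\|\le\|u^l\|-\|d^l\|, \tag{5}$$

$$\frac d{dt}\frac{\|\theta\|^2}2\le D\|u\|-2R-\langle d,\theta\rangle\le-\frac{D^2}8\,\frac{\dot R}R, \tag{6}$$

*where the last inequality requires $R>0$. If $\|u\|^2\ge2\mu(R-\bar R)>0$ on an interval starting at $t_1$, with $\mu>0$ and $\bar R\ge0$, then over that interval*

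$$\int\|u\|\le\sqrt{2R(\theta_{t_1})/\mu}. \tag{7}$$

*Proof.* The gates give $\langle u^l,d^l\rangle\le0$, and $d^l$ is a nonnegative multiple of $\theta^l$. This proves (5), whose first part is the monotonicity noted in [1, 7]. For (6), use $\langle u,\theta^\dagger-\theta\rangle=2R$ and then $D\|u\|-2R\le D^2\|u\|^2/(8R)$. For (7), integrate $\|u\|\le-\dot R/\sqrt{2\mu(R-\bar R)}$. ∎

**Lemma 2.** *On an interval $[t_1,t_2]$, put $P=\int\|u\|$ and $Q=\int\langle d,\theta\rangle$. The trajectory over this interval has diameter at most $2P+\sqrt{2Q}$.*

*Proof.* Define $P_l$ and $Q_l$ in the same way for layer $l$, and let $\delta_l(t)=\int_t^{t_2}\|d^l\|$. Integrating (5) from $t$ to $t_2$ gives $\|\theta^l_t\|\ge\delta_l(t)-P_l$. Hence

$$Q_l=\int\|d^l\|\,\|\theta^l\|\ge\int(-\dot\delta_l)(\delta_l-P_l)^+=\tfrac12\big((\delta_l(t_1)-P_l)^+\big)^2.$$

Layer $l$ therefore travels at most $P_l+\delta_l(t_1)\le2P_l+\sqrt{2Q_l}$. Take the Euclidean norm over $l$, using $\sum Q_l=Q$ and Minkowski's inequality $\sum P_l^2\le P^2$. ∎

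We also use the **Poincaré–Miranda theorem** [11]. If $\phi_1,\dots,\phi_m$ are continuous on a box in $\mathbb R^m$, and each $\phi_k$ is nonpositive on the lower $k$-th face and nonnegative on the upper $k$-th face, then they have a common zero.

## B Proof of Theorem 1

Suppose the first $k\ge1$ steps have no decay. In an eigenbasis of $H$, with $r_i=1-\eta\mu_i\in(0,1)$,

$$\langle\nabla R(\theta_k),\theta_k\rangle=-\sum_{i=1}^n\mu_i\,r_i^k(1-r_i^k)(\theta^\dagger_i)^2<0.$$

So the next step has no decay either. For the second claim, $\theta_\infty-\theta^\dagger$ lies in $\ker J$, which is orthogonal to $\theta^\dagger$. ∎

## C Proof of Theorem 2

We adapt the standard potential for gradient descent [12], centering it at the pretrained model and capping its time weight.

Put $\alpha=\lambda\eta$, $h=\eta\beta$ and $e_k=R(\theta_k)-\min R$. Fix a step. Write $g=\nabla R(\theta_k)$ and $\tilde\theta=\theta_k-\eta g$, and let $S$ be the orthogonal projector onto the layers with open gates.

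For a minimizer $\theta^\dagger$ of norm $D$, convexity and smoothness give the standard inequality $\langle g,\theta_k-\theta^\dagger\rangle\ge e_k+\|g\|^2/(2\beta)$. Since $h\le1$ and $\theta_{k+1}=\tilde\theta-\alpha S\tilde\theta$,

$$\|\theta_{k+1}\|^2\le\|\tilde\theta\|^2-\alpha\|S\tilde\theta\|^2\le\|\theta_k\|^2-2\eta e_k+2\eta D\|g\|-\alpha\|S\tilde\theta\|^2. \tag{8}$$

The gates give $\langle g,S\theta_k\rangle\ge0$, so $\langle g,S\tilde\theta\rangle\ge-\eta\|g\|^2$. By smoothness and $\alpha\le1/2$,

$$\begin{aligned}e_{k+1}&\le e_k-\eta\big(1-\tfrac h2\big)\|g\|^2-\alpha(1-h)\langle g,S\tilde\theta\rangle+\tfrac{\beta\alpha^2}2\|S\tilde\theta\|^2\\&\le e_k-\tfrac\eta2\|g\|^2+\tfrac{\beta\alpha^2}2\|S\tilde\theta\|^2.\end{aligned} \tag{9}$$

Let $\tau_k=\beta^{-1}\min\{1+hk,1/\alpha\}$ and $V_k=\|\theta_k\|^2+2\tau_ke_k$. We have $\tau_{k+1}\le\tau_k+\eta$ and $\tau_{k+1}\beta\alpha\le1$. Combining (8) and (9) gives

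$$V_{k+1}-V_k\le2\eta D\|g\|-\eta\tau_{k+1}\|g\|^2\le\eta D^2/\tau_{k+1}.$$

Also $V_0=2e_0/\beta\le D^2$. In the sum $\sum_{j=1}^k\eta/\tau_j$, the terms with $1+hj\le1/\alpha$ equal $h/(1+hj)$ and total at most $\ln\min\{1+hk,1/\alpha\}$. Every other term equals $\alpha h$. This proves (4). ∎

## D Proof of Theorem 3

**The problem.** Put $\alpha=\lambda\eta$, $h=\eta\beta$, $r=\sqrt{1-h}$, $\gamma=\alpha/4$ and $\iota=\gamma\varepsilon^2/2<10^{-4}$. The vectors

$$v_1=(1,1,\varepsilon),\qquad v_2=(1-\iota,\,-1-\iota,\,\gamma\varepsilon)$$

are orthogonal, and $2\le\|v_2\|^2\le\|v_1\|^2\le2.01$. For $\theta=(p,q,z)$ put $m=1-\varepsilon z$. The inner products of $v_1$ and $v_2$ with $(0,0,1/\varepsilon)-\theta$ are

$$\rho=m-p-q,\qquad\delta=\gamma m+(q-p)+\iota(p+q). \tag{10}$$

Take

$$R=\tfrac A2\rho^2+\tfrac B2\delta^2,\qquad A=\frac{1-r^2}{\eta\|v_1\|^2},\qquad B=\frac{1-r}{\eta\|v_2\|^2}.$$

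The NTK eigenvalues are $\beta$ and $\beta/(1+r)$, and $D^2=\|v_1\|^{-2}+\gamma^2\|v_2\|^{-2}\le1$. With $\chi=A/B\in[0.995(1+r),\,1+r]\subset[1.69,2]$,

$$u:=-\nabla R=B\big(\chi\rho+(1-\iota)\delta,\ \ \chi\rho-(1+\iota)\delta,\ \ \varepsilon(\chi\rho+\gamma\delta)\big). \tag{11}$$

A gradient step maps $(\rho,\delta)$ to $(r^2\rho,r\delta)$. It therefore preserves $I=\delta^2/\rho$ and multiplies $\omega=|\delta|/\rho$ by $1/r$.

**Phases.** A *phase* is a run of steps with all gates closed, followed by one step with an open gate. We show by induction that every phase starts from a state, marked with the subscript $*$, such that

$$0<\rho_*\le m_*,\qquad0<\omega_*\le1.01,\qquad I_*\le0.6\,\alpha m_*. \tag{12}$$

We also show that all coordinates are positive after the first step. At $\theta=0$ we have $\rho=m=1$ and $\delta=\gamma$, so (12) holds.

By (11) and (12), $u$ is entrywise positive at the start of a phase, so its first step has no decay. For a positive coordinate $i$, a closed gate implies $u_i\ge0$ and an open gate implies $u_i\le0$. Steps without decay therefore preserve positivity.

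Some gate is open whenever $\omega>\chi/(1-\iota)$. So the phase ends, and before each of its steps

$$\omega\le\frac{\chi}{(1-\iota)r}\le2.42.$$

Consequently $u_z\in[0.98,1.02]\,A\varepsilon\rho$, and the gate of $z$ stays closed. In the last step exactly one gate is open: that of $q$ if $\delta>0$, and that of $p$ if $\delta<0$. Before that step, $\omega\ge\chi/(1+\iota)$.

Use tildes for the values between the last gradient step and its decay, and primes for the values after the decay. Then

$$\tilde\omega\ge\frac{\chi}{(1+\iota)r}\ge1.98,\qquad\tilde\rho=\rho_*(\omega_*/\tilde\omega)^2\le0.27\rho_*.$$

Each gradient step lowers $m$ by $\eta\varepsilon u_z$. This is between $0.48\varepsilon^2$ and $0.51\varepsilon^2$ times the amount $h\rho$ by which it lowers $\rho$. Summing over the phase,

$$0.35\,\varepsilon^2\rho_*\le m_*-m'\le0.0051\,m_*. \tag{13}$$

It follows that

$$|\tilde\delta|=I_*/\tilde\omega\le0.31\,\alpha m',\qquad\tilde\rho=I_*/\tilde\omega^2\le0.16\,\alpha m'.$$

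Solving (10) for $p$ and $q$ shows that $2\tilde p$ and $2\tilde q$ are within $0.73\,\alpha m'\le0.04\,m'$ of $m'$. The decay thus removes an amount $b\in[0.48,0.52]\,\alpha m'$ from one coordinate and leaves all coordinates positive. By (10),

$$\rho'=\tilde\rho+b\in[\,b,\ 0.68\,\alpha m'\,],\qquad|\delta'|=(1\pm\iota)b-|\tilde\delta|\in[\,0.16\,\alpha m',\ (1+\iota)b\,].$$

Hence $0.2\le\omega'\le1.01$ and $I'\le(1+\iota)^2b\le0.6\,\alpha m'$. This proves (12) for the next phase.

**Convergence and rate.** Every phase after the first starts with $\rho_*\ge0.48\,\alpha m_*$. By (13), it multiplies $m$ by at most $1-\alpha\varepsilon^2/6$. Since $m$ decreases at every step and $0\le p,q\le m$, the iterates converge to $(0,0,1/\varepsilon)$.

Because $\ln(1/r)\ge h/2$, a phase has at most $1+(2/h)\ln(2.42/\omega_*)$ steps. This is at most $1/(\alpha h)$ for the first phase, where $\omega_*=\alpha/4$, and at most $6/h$ for the others.

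If $\alpha hk\ge100$, then at least $0.99hk/6-1\ge hk/7$ phases after the first are complete by step $k$. For $\varepsilon^2=1/(\alpha hk)$ this gives $m\le e^{-1/42}$ at step $k$. Hence $z=(1-m)/\varepsilon\ge\sqrt{\alpha hk}/50$. ∎

## E Proof of Theorem 4

**Convergence.** We have $\|u\|^2\ge2\mu_nR$, and $u=0$ once $R=0$. By Lemma 1, $R\to0$ and $\int_0^\infty\|u\|<\infty$. By (5), $\int_0^\infty\|d^l\|\le\int_0^\infty\|u^l\|$. The trajectory has finite length, so it converges to an interpolant.

**The bound in $\kappa$.** Initially $\mu_nD^2/2\le R\le\mu_1D^2/2$. Until $R$ reaches $\mu_nD^2/2$, (6) shows that $\frac12\|\theta\|^2$ grows by at most $\frac18D^2\ln\kappa$. Afterwards it grows by at most $D\int\|u\|\le D^2$, by (6) and (7).

**The bound in $n$.** Consider an interval $[t_1,t_2]$ on which $\rho/2\le R\le\rho$, where $0<\rho\le R(0)$. Let $G$ be the increase of $\frac12\|\theta\|^2$ over it. Put $\mu_{n+1}=0$, and choose $j$ with $\mu_{j+1}D^2<\rho\le\mu_jD^2$. We claim that

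$$G\le D^2\left(\sqrt{\frac{2\rho}{\mu_jD^2}}+\sqrt{\frac{\mu_{j+1}D^2}\rho}\right). \tag{14}$$

We may assume $G>0$. In the notation of Lemma 2, Cauchy–Schwarz and (5) give $P^2\le(t_2-t_1)\rho/2\le\int R$. Then (6) gives $G\le DP-2P^2-Q$. Thus $P<D/2$ and $Q<D^2/8$, and the trajectory over the interval has diameter at most $2D$.

Let $R_s$ be the part of $R$ that belongs to the eigenvalues $\mu_{j+1},\dots,\mu_n$. The function $\sqrt{R_s}$ is $\sqrt{\mu_{j+1}/2}$-Lipschitz, and $R_s\le\rho$ on the interval. So $R_s$ varies there by at most $3D\sqrt{\rho\mu_{j+1}}$. Let $\bar R$ be its maximum on the interval.

While $R>\bar R$, we have $\|u\|^2\ge2\mu_j(R-R_s)\ge2\mu_j(R-\bar R)$. By (6) and (7), this part of the interval contributes at most $D\sqrt{2\rho/\mu_j}$ to $G$.

On the rest of the interval, $\min R_s\le R\le\bar R$. By the last bound in (6), this part contributes at most

$$\frac{D^2}8\cdot\frac{3D\sqrt{\rho\mu_{j+1}}}{\rho/2}.$$

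Adding the two contributions proves (14).

Now fix $t$ with $R(\theta_t)>0$, and cut $[0,t]$ where $R$ reaches the levels $2^{-i}R(0)$. For each $j$, the corresponding bounds (14) form two geometric series with total at most

$$\frac{\sqrt2+1}{1-2^{-1/2}}\,D^2<8.5D^2.$$

There are $n$ values of $j$, so $\|\theta_t\|^2\le17nD^2$. If $R$ reaches zero in finite time, the bound extends by continuity, and the norm cannot increase afterwards. ∎

## F Proof of Theorem 5

Let $N$ be larger than a suitable absolute constant. We construct problems with $D\le3$ on which every solution has $\|\theta_\infty\|\ge c\sqrt N$. In Case I they have $\ln\kappa\le CN$, and in Case II they have $n\le CN$. This suffices, because for bounded $n$ or $\kappa$ the theorem follows from $\|\theta_\infty\|\ge D$ on any one-sample problem.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. For $v\in\mathbb R^N$, the vectors $v_{>j}$ and $v_{\le j}$ keep only the indicated entries, and $e_1,\dots,e_N$ is the standard basis.

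We first build an auxiliary flow on $\mathbb R^N$ (F.1 and F.2). We then show that the selective flow follows it (F.3).

### F.1 The geometry

Let $\Omega$ be a finite vector space over $\mathbb F_{13}$ with the uniform measure, and let $\xi_1,\dots,\xi_N$ be linear forms on it.

- **Case I.** $\Omega=\mathbb F_{13}^N$ and the $\xi_k$ are its coordinates. They are independent.
- **Case II.** $\Omega$ is the smallest space with $N$ pairwise non-proportional nonzero forms, and the $\xi_k$ are such forms. They are uniform and pairwise independent, and $|\Omega|\le156N$.

Define

$$(X_k,Y_k)=\begin{cases}(11,\,2)&\text{if }\xi_k=1,\\(0,\,-2)&\text{if }\xi_k=-1,\\(-1,\,0)&\text{otherwise.}\end{cases}$$

Both functions have mean zero. Moreover $Y_k$ is an odd function on $\Omega$, and $\mathbb EY_k^2=8/13$. Put $Y_0=0$.

The parameter space is $L^2(\Omega)^4\oplus\mathbb R$. A parameter has $4|\Omega|$ *function entries* and one last entry $z$, and each entry is a layer. Multiplying the function entries by $|\Omega|^{-1/2}$ gives Euclidean coordinates and changes no gate. So (3) holds entrywise, with gradients taken in this inner product.

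For $v\in\mathbb R^N$, put $v_{N+1}=0$ and

$$Z_k=v_kX_k+v_{k+1}Y_k,\qquad w_i=\sum_{k\equiv i\ (\mathrm{mod}\ 3)}Z_k\quad(i=1,2,3),\qquad w_4=\sum_k\sqrt{\tfrac{13}4b_k}\;v_kY_k.$$

The numbers $b_k\in[c,C]$ are fixed in (17) below. We write $w_{[k]}$ for the one of $w_1,w_2,w_3$ whose index is congruent to $k$ modulo 3. Set

$$\Phi v=(w_1,w_2,w_3,w_4,0),\qquad\mathbf p=(1,1,1,1,3/\sqrt N),\qquad\mathbf q=(-1,-1,-1,0,\sqrt N).$$

The range of $\Phi$ and the vectors $\mathbf p,\mathbf q$ are mutually orthogonal. Pairwise independence gives $c\|v\|\le\|\Phi v\|\le C\|v\|$. Every entry of $\Phi v$ has magnitude at most $C\|v\|_1$.

Let $\zeta=\zeta(v)\ge0$ be the unique root of

$$N\zeta=\sum_{i=1}^3\mathbb E(w_i-\zeta)^+.$$

It is positively homogeneous in $v$ and does not depend on the $b_k$. Since the right-hand side is nonincreasing in $\zeta$,

$$|\zeta(v)-\zeta(v')|\le\frac CN\|v-v'\|.\qquad\text{Also}\quad\zeta(v)\ge\frac1{N+3}\sum_{i=1}^3\mathbb Ew_i^+. \tag{15}$$

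Define

$$U(v)=(\Phi v+\zeta(v)\mathbf q)^+,\qquad\Psi(v)=\tfrac12\|U(v)\|^2,\qquad F(v)=\Phi^*U(v).$$

The equation for $\zeta$ says that $U(v)\perp\mathbf q$. Thus $\zeta(v)$ minimizes $\frac12\|(\Phi v+\zeta\mathbf q)^+\|^2$, which is jointly convex in $(v,\zeta)$. It follows that $\Psi$ is convex with gradient $F$.

Since $w_4$ is odd, it contributes exactly $\frac12\sum b_kv_k^2$ to $\Psi$, and the rest of $\Psi$ is convex. So $F$ is positively homogeneous, $C$-Lipschitz, and strongly monotone:

$$\langle F(v)-F(v'),v-v'\rangle\ge c\|v-v'\|^2.$$

The convex conjugate $\Psi^*$ therefore has the Lipschitz gradient $F^{-1}$, and $c\|f\|^2\le\Psi^*(f)\le C\|f\|^2$. In coordinates,

$$F_j(v)=b_jv_j+\mathbb E[(w_{[j]}-\zeta)^+X_j]+\mathbb E[(w_{[j-1]}-\zeta)^+Y_{j-1}]. \tag{16}$$

Let $g_1,\dots,g_{N-1}\in[0.9,1.1]$ be parameters, and put $h_k=e_k-g_ke_{k+1}$. For $v=h_k$,

$$w_{[k-1]}=Y_{k-1},\qquad w_{[k]}=X_k-g_kY_k,\qquad w_{[k+1]}=-g_kX_{k+1}.$$

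By (15), $c/N\le\zeta(h_k)\le1/2$. We now set

$$b_1=1,\qquad b_{k+1}=\frac{22-19g_k+11\zeta(h_k)}{13g_k}\in[\tfrac1{13},1]. \tag{17}$$

**Lemma 3.** *$F_j(h_k)=0$ for $j>k$, and $c\le F_k(h_k)\le C$.*

*Proof.* Write $g=g_k$. For $j=k+1$, (16) gives

$$-gb_{k+1}+\tfrac1{13}\big[-11(g-\zeta)+2(11-2g-\zeta)-2(2g-\zeta)\big]=0.$$

For $j=k+2$, the last term of (16) vanishes because $Y_{k+1}=0$ wherever $X_{k+1}<0$. All other expectations with $j\ge k+2$ vanish by pairwise independence. Finally, $F_k(h_k)=\langle F(h_k),h_k\rangle\in[c,C]$. ∎

**Lemma 4.** *In Case I there is an absolute $\vartheta\in[0.7,1)$ such that, for all $v$ and $j\ge1$,*

$$\|v_{>j}\|\le\vartheta\big(\|v_{>j-1}\|+\|F(v)_{>j}\|\big).$$

*Proof.* The function $w_{[k]}-Z_k$ is independent of $\xi_k$. So for every mean-zero function $Z$ of $\xi_k$,

$$\mathbb E[(w_{[k]}-\zeta)^+Z]=\mathbb E\big[\big((w_{[k]}-\zeta)^+-(w_{[k]}-Z_k-\zeta)^+\big)Z\big].$$

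This is nonnegative for $Z=Z_k$. For $Z=X_k$ it has magnitude at most $C(|v_k|+|v_{k+1}|)$. Hence

$$\begin{aligned}\langle F(v),v_{>j}\rangle&=\sum_{k>j}b_kv_k^2+\sum_{k\ge j}\mathbb E[(w_{[k]}-\zeta)^+Z_k]-v_j\,\mathbb E[(w_{[j]}-\zeta)^+X_j]\\&\ge c\|v_{>j}\|^2-C|v_j|(|v_j|+|v_{j+1}|).\end{aligned}$$

By Young's inequality, $\|v_{>j}\|^2\le C_0(v_j^2+\|F(v)_{>j}\|^2)$ for an absolute $C_0\ge1$. Add $C_0\|v_{>j}\|^2$ to both sides, as in Widman's hole-filling argument [13], and take $\vartheta^2=C_0/(1+C_0)$. ∎

We use this same $\vartheta$ in both cases, and put $\gamma=(1-\vartheta)/3\le0.1$.

### F.2 The auxiliary flow

Let $\Gamma=\mathrm{diag}(\epsilon,\epsilon^2,\dots,\epsilon^N)$. Here $\epsilon>0$ is a sufficiently small absolute constant in Case I, and is sufficiently small in terms of $N$ in Case II. For $a>0$, consider the Lipschitz differential equation

$$\dot x=-v,\qquad F(v)=f:=\Gamma x,\qquad x(0)=ae_1. \tag{18}$$

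Along it,

$$\frac d{dt}\Psi^*(f)=-\langle v,\Gamma v\rangle\le-c\epsilon^N\Psi^*(f). \tag{19}$$

**Lemma 5.** *The $g_k$ can be chosen so that, for every $a>0$,*

$$\sup_t\|x(t)\|_1\le Ca,\qquad\int_0^\infty\|v\|\le CaN,\qquad ca\le\int_0^\infty\zeta(v)\le Ca.$$

*Proof.* For now let the $g_k\in[1-\gamma,1+\gamma]$ be arbitrary. Put $t_0=0$, $t_k=t_{k-1}+\epsilon^{-k-1/2}$ and $a_k=x_k(t_{k-1})$. *Stage $k$* is the interval $[t_{k-1},t_k]$, for $1\le k<N$.

For an absolute constant $B\ge1$ fixed below, we prove by induction on $k\le N$ that, at time $t_{k-1}$,

$$a_k>0,\qquad\|f\|\le B\epsilon^ka_k,\qquad\|x_{>j}\|\le\tfrac\gamma2\,a_k\vartheta^{j-k}\quad(j\ge k). \tag{20}$$

This holds for $k=1$. Assume it for some $k<N$. By homogeneity we may rescale $x$ and time so that $a_k=1$, $\Gamma_{jj}=\epsilon^{j-k}$, and the stage is $[0,T]$ with $T=\epsilon^{-1/2}$. Since $\Psi^*(f)$ is nonincreasing, $\|f\|\le CB$ throughout.

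*Step 1: the motion during the stage.* Let $[0,T']\subset[0,T]$ be the maximal interval on which $\|x_{>k}\|\le2$. On it,

$$\|f_{>j}\|\le2\epsilon^{j+1-k}\qquad(j\ge k). \tag{21}$$

Put $\nu=1/F_k(h_k)$, $\bar v=\nu e^{-\nu t}h_k$ and $\bar f=F(\bar v)$. By Lemma 3, $\bar f_k=e^{-\nu t}$ and $\bar f_{>k}=0$.

Let $W=\frac12\langle f-\bar f,\Gamma^{-1}(f-\bar f)\rangle$. At time $0$, its $k$-th term vanishes. The earlier terms have weight at most $\epsilon$, and the later terms sum to at most $\epsilon\|x_{>k}\|^2$. So $W(0)\le CB^2\epsilon$. Moreover,

$$\dot W=-\langle f-\bar f,v-\bar v\rangle+\langle f-\bar f,\ \nu\Gamma^{-1}\bar f-\bar v\rangle.$$

In the vector $\nu\Gamma^{-1}\bar f-\bar v$, the entries before $k$ have total norm at most $C\epsilon e^{-\nu t}$. Entry $k+1$ equals $\nu g_ke^{-\nu t}$ and is paired with $f_{k+1}$, which has magnitude at most $2\epsilon$. All other entries vanish. Thus

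$$\dot W\le-c\|v-\bar v\|^2+CB\epsilon e^{-\nu t}.$$

Integrating and applying Cauchy–Schwarz gives

$$\int_0^{T'}\|v-\bar v\|\le CB\epsilon^{1/4}. \tag{22}$$

It follows that $\|x_{>k}\|\le\gamma/2+1.1+CB\epsilon^{1/4}<2$ on $[0,T']$, so $T'=T$. It also follows that

$$|x_{k+1}(T)-g_k|\le\gamma/2+1.1e^{-\nu T}+CB\epsilon^{1/4}<\gamma. \tag{23}$$

In particular, $x_{k+1}(T)\ge1-2\gamma=\vartheta+\gamma$.

*Step 2: the bound on $f$.* By (21),

$$c\|f\|^2\le\langle f,v\rangle\le\|f\|\,\|v_{\le k}\|+C\epsilon\|f\|.$$

Therefore

$$\frac d{dt}\Psi^*(f)\le-\|v_{\le k}\|^2\le-c\Psi^*(f)+C\epsilon^2.$$

This gives $\|f(T)\|\le C_1(Be^{-cT}+\epsilon)$, with $C_1\ge1$ independent of $B$. Fix $B=4C_1$. For small $\epsilon$ we obtain $\|f(T)\|\le B\epsilon/2\le B\epsilon\,x_{k+1}(T)$.

*Step 3: the later coordinates.* For $j\ge k+1$ let $\ell_j=\int_0^T\|v_{>j}\|$. By (22), $\ell_j\le C\epsilon^{1/4}$.

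In Case I, Lemma 4 and (21) give $\ell_j\le\vartheta(\ell_{j-1}+2\epsilon^{j-k+1/2})$ for $j\ge k+2$. For $\epsilon\le\vartheta/2$, iterating gives $\ell_j\le C\epsilon^{1/4}\vartheta^{j-k}$. In Case II we use the trivial bound $\ell_j\le C\epsilon^{1/4}\vartheta^{-N}\vartheta^{j-k}$.

In either case, our choice of $\epsilon$ makes $\ell_j\le\frac{\gamma^2}2\vartheta^{j-k}$. Throughout the stage we then have

$$\|x_{>j}\|\le\tfrac\gamma2(1+\gamma)\vartheta^{j-k}\le\tfrac\gamma2\,x_{k+1}(T)\,\vartheta^{j-k-1}\qquad(j\ge k+1). \tag{24}$$

Steps 1–3 prove (20) for $k+1$.

*Step 4: the choice of the $g_k$.* The functions $a_{k+1}/a_k-1$ do not depend on $a$. They are continuous on $[1-\gamma,1+\gamma]^{N-1}$, by continuous dependence of (18) on its parameters. By (23), the $k$-th function is negative when $g_k=1-\gamma$ and positive when $g_k=1+\gamma$. The Poincaré–Miranda theorem gives a choice with $a_k=a$ for all $k$.

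*Step 5: the three estimates.* Return to the original scale. During stage $k$ we have $|x_j|\le Ca\epsilon^{k-j}$ for $j\le k$, because $\|f\|\le Ca\epsilon^k$. We also have $|x_{k+1}|\le2a$, and (24) controls the remaining entries. After $t_{N-1}$, the first of these bounds holds with $k=N$. Hence $\|x\|_1\le Ca$ at all times.

By (22), each stage contributes at most $Ca$ to $\int\|v\|$. By (19) and (20), so does the interval $[t_{N-1},\infty)$. This gives $\int\|v\|\le CaN$, and then (15) gives $\int\zeta(v)\le Ca$.

Finally, by (15) and (22), stage $k$ contributes at least

$$a\big((1-e^{-\nu T})\,\zeta(h_k)-C\epsilon^{1/4}/N\big)\ge ca/N$$

to $\int\zeta(v)$, and there are $N-1$ stages. ∎

### F.3 The fine-tuning problem

Put $\sigma(t)=\int_0^t\zeta(v)$. By Lemma 5 we can fix an absolute $a>0$ such that $\sigma$ and all entries of $\Phi x$ have magnitude at most $1/4$ at all times.

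Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\mathrm{range}(\Phi)\oplus\mathbb R\mathbf q$. For a large absolute constant $C_2$, define

$$\theta^\dagger=\mathbf p+a\Phi e_1,\qquad\beta=\big(C_2\sqrt{N|\Omega|}\,\epsilon^{-N}\big)^5,$$

$$H=\beta\Pi+\Phi(\Phi^*\Phi)^{-1}\Gamma(\Phi^*\Phi)^{-1}\Phi^*.$$

Then $\ker H=\mathbb R\mathbf q$, $\theta^\dagger\perp\mathbf q$ and $D\le3$. The nonzero eigenvalues of $H$ lie in $[c\epsilon^N,\beta]$, and there are $n=4|\Omega|$ of them. Thus $\ln\kappa\le CN$ in Case I, and $n\le624N$ in Case II.

**The reference curve.** Let

$$\bar\theta(t)=\theta^\dagger-\Phi x(t)+\sigma(t)\mathbf q.$$

It starts at $\mathbf p$, and its function entries are always at least $1/4$. Its last entry increases to $3/\sqrt N+\sigma(\infty)\sqrt N\ge c\sqrt N$.

Its velocity is $\Phi v+\zeta(v)\mathbf q=\bar u-\bar d$, where $\bar u=U(v)$ and $\bar d\ge0$ are the positive and negative parts. We have $\langle\bar u,\bar d\rangle=0$ and $\bar d_z=0$. Since $\Gamma x=\Phi^*\bar u$ and $\bar u\perp\mathbf q$,

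$$H(\theta^\dagger-\bar\theta)=\bar u-\Pi\bar u. \tag{25}$$

The vector $\bar u$ is a $C$-Lipschitz function of $x$ that vanishes at $0$. By Lemma 5, it has norm at most $C$ and total variation at most $CN$.

Multiplying both $R$ and $\lambda$ by a positive constant only rescales time in (3), and leaves $n$, $\kappa$ and $D$ unchanged. It is therefore enough to treat one value of $\lambda$. We choose it so large that all entries of $\bar d$ are at most $\lambda/8$ at all times.

**The initial transient.** Let $\theta$ be any solution of (3). While $u$ is entrywise positive, each entry satisfies $\dot\theta_i\ge u_i>0$. So $\theta$ is positive after time $0$ and no decay occurs. During this time,

$$u=\beta e^{-\beta t}\mathbf p+aHe^{-tH}\Phi e_1.$$

The second term has last entry zero, and its function entries have magnitude at most $C\sqrt{|\Omega|}<\beta^{1/4}$. Hence $u$ is positive at time $0$ and stays positive up to and including the time $t_*=3\ln\beta/(4\beta)$.

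At that time, $\theta-\mathbf p$ equals $-\beta^{-3/4}\mathbf p$ plus a vector of norm at most $Ct_*$ in the range of $\Phi$. Restart the clock of $\theta$ at $t_*$, and put

$$\Delta=\theta-\bar\theta,\qquad W=\tfrac12\langle\Delta,H\Delta\rangle.$$

At the new time $0$ we have $\|\Delta\|\le C\beta^{-3/4}$, $W\le C\beta^{-1/2}$ and $R\le C$. Since $\Pi\Delta=\Pi(\theta-\theta^\dagger)$ and $R$ is nonincreasing,

$$\|\Pi\Delta\|\le C\beta^{-1/2}\quad\text{at all times.} \tag{26}$$

**Tracking.** Work on the maximal interval on which $z>0$ and all function entries of $\theta$ exceed $1/8$. On it, $d\ge0$.

Let $e_z$ be the unit vector of the last entry. Then $He_z=\beta\Pi e_z$, and

$$\Pi e_z=e_z-\frac{\sqrt N}{N+3}\,\mathbf q$$

is entrywise nonnegative. Since $u\perp\mathbf q$,

$$\dot u_z=-\beta\langle\Pi e_z,u-d\rangle\ge-\beta u_z.$$

So $u_z$ stays positive, the gate of $z$ stays closed, and $\dot z=u_z>0$.

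For each entry $i$, if $u_i>0$ then $d_i=0\le\bar d_i$. If $u_i<0$ then $d_i=\lambda\theta_i\ge\bar d_i$. Consequently

$$\langle u-\bar u,d-\bar d\rangle=\langle u,d-\bar d\rangle-\langle\bar u,d\rangle\le0.$$

By (25), $H\Delta=\bar u-u-\Pi\bar u$. Also $\dot\Delta=(u-\bar u)-(d-\bar d)$. Therefore

$$\dot W\le-\|u-\bar u\|^2-\langle\bar u,\Pi\dot\Delta\rangle.$$

Integrate the last term by parts. Using (26) and the bounds on the norm and variation of $\bar u$, we obtain

$$W(t)+\int_0^t\|u-\bar u\|^2\le CN\beta^{-1/2}. \tag{27}$$

By (5) and (19), $\|u\|+\|\bar u\|\le C\sqrt\beta\,e^{-c\epsilon^Nt}$. Use this bound after time $C\epsilon^{-N}\ln\beta$, and use Cauchy–Schwarz with (27) before it. This gives

$$|\Delta_z(t)|\le|\Delta_z(0)|+\int_0^t\|u-\bar u\|\le C\sqrt N\epsilon^{-N}\beta^{-1/5}.$$

By (27) and the lower bound on the nonzero eigenvalues of $H$, the component of $\Delta$ orthogonal to $\mathbf q$ obeys the same bound. The last entry of $\mathbf q/\|\mathbf q\|$ is at least $1/2$, so these two bounds control all of $\Delta$. For large $C_2$,

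$$\|\Delta\|\le C\sqrt N\epsilon^{-N}\beta^{-1/5}\le\frac1{16\sqrt{|\Omega|}}.$$

Every entry of $\Delta$ thus has magnitude at most $1/16$. The function entries of $\theta$ stay at least $3/16$ and $z$ increases, so the maximal interval is $[0,\infty)$. Finally,

$$\|\theta_\infty\|\ge z_\infty\ge\sigma(\infty)\sqrt N-\tfrac1{16}\ge c\sqrt N.\qquad∎$$
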